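# Sharp Gaussian Thresholds for Global Convergence of Small-Batch EDOMP and Swap Search at Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for sparse data reconstruction keep $k$ indices and improve them by exchanges. Examples are swap search and the enhanced dynamic orthogonal matching pursuit (EDOMP) of Zhao and Luo, whose error bound was left open. We determine how many Gaussian measurements these methods need in order to succeed from *every* initial index set, when each step exchanges at most a sufficiently small fraction of the indices. Let $k\to\infty$, $n/k\to\infty$ and $m\sim\alpha k\log(n/k)$. The critical value of $\alpha$ is $8/(4\log2-1)\approx4.513$ for a fixed support, and an explicit constant $\approx9.708$ for all supports at once. Above the threshold, with high probability, small-batch EDOMP reaches the noise level in $O(k)$ iterations and the noiseless problem has no spurious local minimizer. Below it, for data with nonzero entries of equal magnitude, an entirely wrong index set traps every descent method with small exchanges that starts there.

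## I. Introduction

In compressed sensing and variable selection, one observes $y=Ax+\nu$, where $A$ is an $m\times n$ matrix with $m\ll n$ and $\nu$ is an error vector. When the target data $x$ is close to a $k$-sparse vector, it is natural to reconstruct it from the problem
$$\min_{z\in\mathbb R^n}\{\|y-Az\|_2^2:\ \|z\|_0\le k\}.\tag{1}$$
This problem is usually treated by convex relaxation, thresholding or greedy selection [2]. We study greedy methods that can revise their earlier choices, and ask when they are able to correct an arbitrary initial guess.

### A. Notation

The vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $\overline S$. We write $\mathbf 1_S$ for the indicator vector of $S$, $A_S$ for the corresponding column submatrix, and $L_q(z)$ for a set of $q$ indices at which $|z_i|$ is largest. Put
$$f(Q)=\min\{\|y-Az\|_2^2:\ \operatorname{supp}(z)\subseteq Q\},$$
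and let $z(Q)$ be the minimizer. Let $\Lambda_j$ be the maximum of $\|Au\|_2^2$ over unit vectors with $\|u\|_0\le j$, and let $\mu$ be the minimum over unit vectors with $\|u\|_0\le3k$. Set $\Lambda=\Lambda_{3k}$ and $\kappa=\Lambda/\mu$. Logarithms are natural, and "w.h.p." means with probability tending to one.

### B. Traditional exchange algorithms

Orthogonal matching pursuit (OMP) never discards an index. The simplest remedy is swap search [5], [6]. A *neighbor* of $Q$ is a set of at most $k$ indices obtained from $Q$ by inserting one index and then deleting at most one. Swap search moves to a neighbor with smaller $f$ as long as one exists.

**Definition 1.1.** A set $Q$ with $|Q|\le k$ is a *local minimizer* if no neighbor has smaller $f$. When $y=Ax$ and $x$ is $k$-sparse, a local minimizer is *spurious* if $f(Q)>0$.

OMP with replacement [4] uses the gradient to avoid examining all neighbors. Subspace pursuit [3] inserts $k$ indices, solves a least-squares problem, and discards the smallest coefficients. In EDOMP [1], the gradient also decides how many indices are inserted. Zhao and Luo observed good performance of EDOMP on Gaussian matrices and posed its error bound as an open problem.

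### C. Existing results for exchange algorithms

Most guarantees use the restricted isometry constant $\delta_q$, the least $\delta$ such that $|\|Au\|_2^2-1|\le\delta$ for all $q$-sparse unit vectors $u$. OMP with replacement succeeds if $\delta_{2k}<0.499$ and $\delta_2<0.002$ [4], and subspace pursuit succeeds if $\delta_{3k}<0.4859$ [7]. Oversized index sets are treated in [8]. Sharp isometry conditions for the analogous low-rank problem are given in [9].

For Gaussian matrices, such worst-case conditions yield sufficient numbers of measurements [10]. Cartis and Thompson [11] obtained better sufficient conditions for iterative hard thresholding by a union bound over its possible fixed points.

The closest work is that of Gamarnik and Zadik [6]. Under conditions on the noise and sparsity, they proved that a swap algorithm succeeds from every starting point when $m\ge Ck\log n$, and that a geometric obstruction appears when $m\le ck\log n$. Their constants $c$ and $C$ do not match.

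Exact constants are known for $\ell_1$-minimization. In the limit of strong undersampling, Donoho and Tanner [12] found the constant $2$ for a fixed support (the *weak* threshold) and $2e$ for all supports (the *strong* threshold). We know of no earlier counterpart for exchange algorithms.

### D. Contribution of the paper

We determine both constants in the following regime.

**Assumption 1.2.** The entries of $A$ are independent $N(0,1/m)$ variables, and
$$k\to\infty,\qquad \frac nk\to\infty,\qquad \frac{m}{k\log(n/k)}\to\alpha\in(0,\infty).$$

In particular $k=o(m)$. We write $\beta=2/\alpha$. Let $v_*\approx0.41964$ be the positive root of $4v^3+4v^2=1$, and define
$$H_{\rm w}=\log2-\tfrac14,\qquad H_{\rm s}=v_*^{-1/2}-2-\log v_*,\qquad \alpha_{\rm w}=\frac2{H_{\rm w}},\qquad \alpha_{\rm s}=\frac4{H_{\rm s}}.$$

| Critical value of $\alpha$ | Fixed support | All supports |
|---|---|---|
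| $\ell_1$-minimization [12] | $2$ | $2e\approx5.437$ |
| Swap search and small-batch EDOMP, from every start | $\alpha_{\rm w}\approx4.513$ | $\alpha_{\rm s}\approx9.708$ |

Above these thresholds we prove an error bound for arbitrary noise, with an iteration count independent of the magnitudes in $x$. Below them we construct a barrier of width proportional to $k$. Hence no descent method that exchanges $o(k)$ indices per step has a smaller threshold, even if it chooses its exchanges by exhaustive search. In particular, spurious local minimizers persist well into the range where convex relaxation succeeds.

The negative results concern unfavorable initial sets. They do not assert failure from the empty set.

Section II states the algorithm. Section III develops a two-dimensional problem from which the constants arise. Section IV proves the error bound, and Section V proves that the thresholds are sharp.

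## II. Enhanced dynamic orthogonal matching pursuit

We state EDOMP with an arbitrary initial set and a cap $\ell$ on the batch size.

**EDOMP Algorithm.**

- **S1.** Choose $\gamma\in(0,1]$, an integer $1\le\ell\le k$, and a set $S^{(0)}$ with $|S^{(0)}|\le k$. Put $x^{(0)}=z(S^{(0)})$.
- **S2.** Compute $r^{(p)}=A^T(y-Ax^{(p)})$, and stop if it is zero. Otherwise put
$$\Theta^{(p)}=\{i\in L_\ell(r^{(p)}):\ |r^{(p)}_i|\ge\gamma\|r^{(p)}\|_\infty\},\qquad U=S^{(p)}\cup\Theta^{(p)}.$$
If $|U|\le k$, let $S^{(p+1)}=U$. Otherwise let $S^{(p+1)}$ consist of $k$ indices of $U$ at which $|z(U)_i|$ is largest. Put $x^{(p+1)}=z(S^{(p+1)})$.
- **S3.** If $f(S^{(p+1)})\ge f(S^{(p)})$, reject the step and stop. Otherwise increase $p$ and return to S2.

After stopping, the iterates are regarded as constant. Step S3 is the usual stopping criterion of subspace pursuit [3].

The choice in [1] is $S^{(0)}=\emptyset$ and $\ell=k$. For $\gamma=1$, this agrees with $\ell=1$ unless the largest gradient magnitude is tied. The pseudocode in [1] does not explicitly replace the index set by the pruned set. We follow the accompanying discussion there, in which the set is shrunk to size $k$.

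We will repeatedly use the normal equations
$$[A^T(y-Az(Q))]_Q=0.\tag{2}$$

## III. Two-dimensional counterpart

The reconstruction error has one part on the target support and one part off it. Our analysis depends on how $A$ acts on the plane spanned by these parts. For orthonormal vectors $u,w$, write
$$\Gamma(u,w)=[Au,Aw]^T[Au,Aw]=\begin{pmatrix}a&b\\b&d\end{pmatrix}.$$
Let $h(t)=t-1-\log t$. For a positive definite matrix of any size, let
$$H(\Gamma)=\operatorname{tr}(\Gamma-I)-\log\det\Gamma .$$
In dimension two this is a sum of nonnegative terms:
$$H(\Gamma)=h(a)+h(d)-\log\Big(1-\frac{b^2}{ad}\Big).\tag{3}$$

**Lemma 3.1.** *Under Assumption 1.2, fix a set $T_0$ with $|T_0|\le2k$. Then w.h.p.,*
$$H(\Gamma(u,w))\le\beta|B|/k+o(1)\tag{4}$$
*uniformly over all sets $B$ with $|B|\le3k$ and all orthonormal $u,w$ supported in $T_0\cup B$.*

*Proof.* For a fixed pair, put $X_1=a$, $X_2=d-b^2/a$ and $X_3=b^2/a$. The variables $mX_1,mX_2,mX_3$ are independent and chi-square, with $m$, $m-1$ and $1$ degrees of freedom. Moreover,
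$$H=h(X_1)+h(X_2)+X_3.$$
By Stirling's formula, the densities of $X_1$ and $X_2$ are $O(\sqrt m)\,t^{-1}e^{-mh(t)/2}$ and $O(\sqrt m)\,t^{-3/2}e^{-mh(t)/2}$. Hence $\mathbb E e^{\lambda mH/2}=O(m)$ for each fixed $\lambda\in(0,1)$. Given $\epsilon>0$, take $\lambda$ close to one. Markov's inequality gives
$$\mathbb P(H>s+\epsilon)\le O(m)\,e^{-m(s+\epsilon/2)/2}\qquad(0\le s\le3\beta).$$

For $i\le3k$, the number of sets $B$ of size $i$ is at most
$$e^k(n/k)^i=\exp\Big(\frac m2\cdot\frac{\beta i}k+o(m)\Big).$$
For each $B$, the orthonormal pairs supported in $T_0\cup B$ have a net of any fixed mesh with $e^{O(k)}=e^{o(m)}$ elements. A union bound shows that w.h.p. $H\le\beta|B|/k+\epsilon$ on all these nets.

The standard estimate $\mathbb P(\|A_J\|_2\ge1+\sqrt{|J|/m}+s)\le e^{-ms^2/2}$ [2, Ch. 9] and another union bound show that w.h.p. $\Lambda_{5k}$ is bounded in terms of $\alpha$. On this event, the function
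$$e^{-H(\Gamma)}=e^{2-\operatorname{tr}\Gamma}\det\Gamma$$
is Lipschitz in $(u,w)$ on each $T_0\cup B$, with a constant depending only on $\alpha$. On the nets it is at least $e^{-3\beta-\epsilon}$. A sufficiently fine fixed mesh therefore gives $H\le\beta|B|/k+2\epsilon$ for all pairs. Since $\epsilon$ is arbitrary, (4) follows. $\square$

Taking $T_0=\emptyset$ and using (3), we obtain w.h.p.
$$h(\|Au\|_2^2)\le\beta\|u\|_0/k+o(1)\quad\text{for all unit }u\text{ with }\|u\|_0\le3k.\tag{5}$$
In particular, $\Lambda$ and $1/\mu$ are bounded in terms of $\alpha$. Taking $B=\emptyset$ instead gives
$$\|A_{T_0}^TA_{T_0}-I\|_2=o(1).\tag{6}$$

We shall see that small exchanges make progress when $|b|<\det\Gamma$. The next lemma finds the least value of $H$ at which this inequality can fail.

**Lemma 3.2.** *Among positive definite $2\times2$ matrices with $|b|\ge\det\Gamma$, the minimum of $H$ is $H_{\rm s}$. Under the additional constraint $a=1$, it is $H_{\rm w}$.*

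*Proof.* Put $v=\det\Gamma$. Since $a+d\ge2\sqrt{v+b^2}$,
$$H(\Gamma)\ge2\sqrt{v+v^2}-2-\log v,$$
with equality when $a=d$ and $b=v$. The derivative of the right side has the sign of $4v^3+4v^2-1$. Its minimum is thus attained at $v_*$ and equals $H_{\rm s}$.

If $a=1$, then $H(\Gamma)=b^2+h(v)\ge v^2+h(v)$, with equality when $b=v$. The right side is smallest at $v=1/2$, where it equals $H_{\rm w}$. $\square$

## IV. Reconstruction error bounds

### A. Main result for EDOMP

For a set $T$ of size $k$, write $y=Ax_T+\nu'$, where $\nu'=Ax_{\overline T}+\nu$. The natural choice is $T=L_k(x)$.

**Theorem 4.1.** *Let Assumption 1.2 hold. In each case below there are constants $c,C>0$ depending only on $\alpha$.*

*(i) Let $\alpha>\alpha_{\rm w}$ and fix $T$ with $|T|=k$. Then w.h.p., for all $x$, $\nu$, $\gamma\in(0,1]$, $\ell\le ck$ and all initial sets, the iterates of EDOMP satisfy*
$$\|x^{(p)}-x_T\|_2\le C\|\nu'\|_2\qquad\text{for every }p\ge Ck.\tag{7}$$

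*(ii) Let $\alpha>\alpha_{\rm s}$. Then w.h.p. the same statement holds simultaneously for all $T$ with $|T|=k$.*

*Both statements remain true if step S3 is omitted.*

In particular, noiseless data supported in $T$ is reconstructed exactly in $O(k)$ iterations. Moreover, EDOMP with $\ell=1$ stops immediately when it starts at a local minimizer. This gives the following consequence.

**Corollary 4.2.** *On the events in Theorem 4.1, every local minimizer $Q$ satisfies $\|z(Q)-x_T\|_2\le C\|\nu'\|_2$. For noiseless data supported in $T$, there is no spurious local minimizer, and swap search reconstructs $x$ from every start.*

### B. Proof of the main result for EDOMP

We first argue deterministically. Assume $n\ge3k$ and $\mu>0$, fix $T$, and put $\varepsilon=\|\nu'\|_2$. Define
$$\omega=\sup\frac{|b|}{\det\Gamma(u,w)},$$
where $u$ ranges over unit vectors supported in $T$, and $w$ over $(k+\ell)$-sparse unit vectors supported in $\overline T$. Put
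$$\theta=\min\Big\{\sqrt\Lambda,\ \sqrt{\Lambda_{\sqrt{k\ell}}}+(\ell/k)^{1/4}\sqrt\Lambda\Big\},\qquad \rho=\theta^2\omega .$$
Note that $\Lambda_\ell\le\theta^2\le\Lambda$.

As in [4], [8], we compare the gain from insertion with the loss from deletion. The comparison below loses no constant factor when the batches are small.

**Lemma 4.3.** *Suppose that step S2 starts from $Q$, has gradient $r\ne0$, selects $\Theta$, and produces $Q'$. Put*
$$U=Q\cup\Theta,\quad M=T\setminus U,\quad t=|\Theta|,\quad j=|M|,\quad \sigma=\frac t{t+j},\quad \Delta=f(Q)-f(U).$$
*Then*
$$\Delta\ge\frac{\|r\|_\infty^2}\Lambda,\qquad \Delta\ge\frac\sigma\kappa\big(f(Q)-\varepsilon^2\big),\tag{8}$$
$$f(Q')\le f(U)+\big(\rho\sqrt\Delta+\sqrt{\kappa\sigma}\,\varepsilon\big)^2.\tag{9}$$

*Proof.* Let $\tilde z=z(U)$, $\tilde r=A^T(y-A\tilde z)$ and $g=r-\tilde r$. By (2), $\|A(\tilde z-z(Q))\|_2^2=\Delta$. Therefore
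$$\|g_J\|_2^2\le\Lambda_{|J|}\Delta\quad\text{for every nonempty }J,\qquad g_\Theta=r_\Theta.$$
Since $\Theta$ contains a largest entry of $r$, the first inequality in (8) follows.

The set $\Theta$ indexes $t$ largest magnitudes of $r$, so $\|r_M\|_2^2\le(j/t)\|r_\Theta\|_2^2$. As $r_Q=0$,
$$\mu\big(f(Q)-f(U\cup T)\big)\le\|r_{U\cup T}\|_2^2\le\frac{\|r_\Theta\|_2^2}\sigma\le\frac{\Lambda\Delta}\sigma .$$
Together with $f(U\cup T)\le\varepsilon^2$, this proves (8).

If $|U|\le k$, then $Q'=U$ and (9) is trivial. Assume $|U|>k$. The triangle inequality gives
$$\sqrt\sigma\,\|\tilde r_M\|_2\le\sqrt{1-\sigma}\,\|g_\Theta\|_2+\sqrt\sigma\,\|g_M\|_2 .$$
By the Cauchy–Schwarz inequality, the right side is at most $\sqrt{\Lambda_{t+j}\Delta}$. If $t+j>\sqrt{k\ell}$, then $\sigma\le\sqrt{\ell/k}$, and the right side is also at most $(\sqrt{\Lambda_\ell}+(\ell/k)^{1/4}\sqrt\Lambda)\sqrt\Delta$. In all cases,
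$$\sqrt\sigma\,\|\tilde r_M\|_2\le\theta\sqrt\Delta.\tag{10}$$

Let $F=U\setminus T$. Write $x_T-\tilde z=s_1u+s_2w$, where $u$ and $w$ are unit vectors supported in $T$ and $F$, and $s_2=\|\tilde z_F\|_2$. Since $w^T\tilde r=0$,
$$\binom{u^T\tilde r}{0}=\Gamma(u,w)\binom{s_1}{s_2}+[Au,Aw]^T\nu'.$$
The off-diagonal entry of $\Gamma^{-1}$ is $-b/\det\Gamma$. Also $\|\Gamma^{-1}[Au,Aw]^T\|_2\le\mu^{-1/2}$ and $|u^T\tilde r|\le\|\tilde r_M\|_2$. Solving for $s_2$ yields
$$\|\tilde z_F\|_2\le\omega\|\tilde r_M\|_2+\varepsilon/\sqrt\mu .\tag{11}$$

The deleted set $D=U\setminus Q'$ indexes the smallest magnitudes of $\tilde z$ on $U$. We have $|D|\le t$ and $|F|=|D|+j$, so
$$\|\tilde z_D\|_2^2\le\frac{|D|}{|D|+j}\|\tilde z_F\|_2^2\le\sigma\|\tilde z_F\|_2^2 .$$
The vector $\tilde z-\tilde z_D$ is supported in $Q'$. Hence, by (2),
$$f(Q')\le f(U)+\|A\tilde z_D\|_2^2\le f(U)+\theta^2\sigma\|\tilde z_F\|_2^2.$$
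Substituting (10) and (11) gives (9). $\square$

Iteration counts independent of the magnitudes in $x$ were obtained for OMP by Zhang [13]. The next lemma serves the same purpose here. Let $\xi_1\le\dots\le\xi_s$ be the nonzero magnitudes of $x_T$, and put
$$\lambda_i=(\xi_1^2+\dots+\xi_i^2)^{1/2},\qquad \Psi(R)=\sum_{i:\,\lambda_i\le R}\lambda_i .$$

**Lemma 4.4.** *If $J\subseteq T$ and $\|x_J\|_2^2\le R^2/2$ with $R>0$, then $\|x_J\|_1^2\le2R\,\Psi(R)$.*

*Proof.* Discard the zero entries and index the others as above. Let $E=\{i:\lambda_i\le R\}$. We claim that $\|x_J\|_1\le\|x_E\|_1$.

This is clear if $J\subseteq E$. Otherwise put $\xi=\xi_{|E|+1}$. Then $\xi^2\le R^2/2$, so $\|x_E\|_2^2>R^2-\xi^2\ge\|x_J\|_2^2$. Consequently,
$$\xi\|x_{J\setminus E}\|_1\le\|x_{J\setminus E}\|_2^2\le\|x_{E\setminus J}\|_2^2\le\xi\|x_{E\setminus J}\|_1,$$
which proves the claim.

With $\lambda_0=0$, we have $\xi_i^2/\lambda_i\le2(\lambda_i-\lambda_{i-1})$. The Cauchy–Schwarz inequality gives
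$$\|x_E\|_1^2\le\Psi(R)\sum_{i\in E}\xi_i^2/\lambda_i\le2R\,\Psi(R).\qquad\square$$

**Proposition 4.5.** *If $\rho<1$, then from every initial set, with or without S3,*
$$\|x^{(p)}-x_T\|_2\le\frac{6\kappa}{(1-\rho)\sqrt\mu}\|\nu'\|_2\qquad\text{for all }p\ge\frac{57\kappa k}{1-\rho}.$$

*Proof.* Put $f_p=f(S^{(p)})$ and $\eta=5\kappa\varepsilon/(1-\rho)$. If $r^{(p)}=0$, then $f_p\le\varepsilon^2\le\eta^2$. Otherwise, (9) and the convexity of the square show that S2 produces
$$f_{p+1}\le f_p-(1-\rho)\Delta+\frac{\kappa\sigma\varepsilon^2}{1-\rho}.$$
Apply each inequality in (8) to one half of $\Delta$. Since $\eta^2\ge\varepsilon^2+2\kappa^2\varepsilon^2/(1-\rho)^2$,
$$f_{p+1}\le f_p-\frac{1-\rho}{2\Lambda}\|r^{(p)}\|_\infty^2-\frac{(1-\rho)\sigma}{2\kappa}(f_p-\eta^2).\tag{12}$$
Thus the algorithm strictly decreases $f$, and does not stop, while $f_p>\eta^2$. Once $f_p\le\eta^2$, this inequality persists.

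Suppose that $f_p>\eta^2$ for all $p<P$. For such $p$ we have $\varepsilon\le\sqrt{f_p}/5$. Put $J=T\setminus S^{(p)}$. By (2),
$$f_p=(y-Ax^{(p)})^Ty\le\|r^{(p)}\|_\infty\|x_J\|_1+f_p/5 .$$
Moreover, for every $p$,
$$\|x_J\|_2\le\|x_T-x^{(p)}\|_2\le\big(\sqrt{f_p}+\varepsilon\big)/\sqrt\mu.\tag{13}$$
Set $R_p=\sqrt{3f_p/\mu}$. For $p<P$, Lemma 4.4 applies with $R=R_p$ and gives
$$\|r^{(p)}\|_\infty^2\ge\frac{8f_p^2}{25R_p\Psi(R_p)}.$$
Inserting this in (12), we obtain
$$1\le\frac{75\kappa}{4(1-\rho)}\,\Psi(R_p)\,\frac{R_p^2-R_{p+1}^2}{R_p^3}.\tag{14}$$
Since $R_p$ decreases, for each $i$ we have
$$\sum_{p<P:\ R_p\ge\lambda_i}\lambda_i\frac{R_p^2-R_{p+1}^2}{R_p^3}\le\int_0^\infty\frac{2\lambda_iR\,dR}{\max(R,\lambda_i)^3}=3 .$$
Summing (14) therefore gives $P\le225\kappa k/(4(1-\rho))$. Hence $f_p\le\eta^2$ for all $p\ge57\kappa k/(1-\rho)$, and (13) completes the proof. $\square$

**Proof of Theorem 4.1.** By (5), $\kappa$ and $1/\mu$ are bounded w.h.p. It suffices to bound $\rho$ by a constant less than one.

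In case (i), we have $\beta<H_{\rm w}$. Choose $H_0\in(\beta,H_{\rm w})$ and $c\in(0,1)$ with $\beta(1+c)<H_0$. Apply Lemma 3.1 and (6) with $T_0=T$. W.h.p., every matrix in the definition of $\omega$ satisfies $H\le H_0$ and $a=1+o(1)$.

The set $\{H\le H_0\}$ is a compact set of positive definite matrices. By Lemma 3.2, $|b|/\det\Gamma<1$ on its intersection with $\{a=1\}$. Compactness gives a constant $\omega_0<1$ such that $\omega\le\omega_0$ w.h.p.

In case (ii), we have $2\beta<H_{\rm s}$. Choose $H_0\in(2\beta,H_{\rm s})$ and $c\in(0,1)$ with $\beta(2+c)<H_0$. Lemma 3.1 with $T_0=\emptyset$ gives $H\le H_0$ for all $T$ simultaneously. Lemma 3.2 and compactness again give $\omega\le\omega_0<1$.

Finally, for $\ell\le ck$, (5) gives $h(\Lambda_{\sqrt{k\ell}})\le\beta\sqrt c+o(1)$, while $(\ell/k)^{1/4}\le c^{1/4}$. After decreasing $c$, we obtain $\rho\le(1+\omega_0)/2$ w.h.p. Proposition 4.5 now proves (7). $\square$

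**Remark 4.6.** Proposition 4.5 also covers the cap $\ell=k$. If $\delta=\delta_{3k}<1/2$, the eigenvalues of $\Gamma^{-1}$ lie in $[(1+\delta)^{-1},(1-\delta)^{-1}]$. Hence $\omega\le\delta/(1-\delta^2)$ and $\rho\le\delta/(1-\delta)<1$. This gives an error bound of the kind requested in [1] for every $\gamma$.

## V. Sharpness of the thresholds

### A. Main result on spurious minimizers

In this section $\nu=0$. A vector is *flat* if it has exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$.

**Theorem 5.1.** *Let Assumption 1.2 hold, and consider either of the following cases:*

*(i) $\alpha<\alpha_{\rm w}$, and $x$ is any fixed flat vector;*

*(ii) $\alpha<\alpha_{\rm s}$, and $x$ is a suitable flat vector depending on $A$.*

*For every sufficiently small fixed $c>0$ there is $\zeta>0$ with the following property. W.h.p. there is a set $F$ of size $k$, disjoint from $T=\operatorname{supp}(x)$, such that*
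$$f(Q)\ge(1+\zeta)f(F)>0\quad\text{whenever}\quad|Q|\le k,\ \ ck\le|F\setminus Q|\le2ck.\tag{15}$$

**Corollary 5.2.** *On this event, let $Q_0=F,Q_1,\dots$ be sets of size at most $k$ with $f(Q_{p+1})\le f(Q_p)$ and $|Q_p\setminus Q_{p+1}|\le ck$. Then*
$$\|z(Q_p)-x\|_2^2\ge(1-c)\|x\|_2^2\qquad\text{for all }p.$$
*In particular, EDOMP with step S3, any $\gamma$ and $\ell\le ck$ fails from $F$. Swap search started at $F$ ends at a spurious local minimizer.*

*Proof.* The quantity $|F\setminus Q_p|$ starts at zero and increases by at most $ck$ per step. By (15), it cannot enter $[ck,2ck]$. Thus $|Q_p\cap T|\le|F\setminus Q_p|<ck$ for all $p$. $\square$

### B. Proof of the main result on spurious minimizers

We first plant a set $F$ with the desired property, and then transfer the conclusion to the original distribution. Planting is familiar from random constraint satisfaction [14]. The use of concentration to amplify a weak second-moment bound goes back to Frieze [15].

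Changing signs of columns, we may assume $x=\mathbf 1_T/\sqrt k$. Since (i) implies (ii) when $\alpha<\alpha_{\rm w}$, there are two cases to treat. In each we choose a positive definite matrix $\Gamma_0=\begin{pmatrix}a&b\\b&d\end{pmatrix}$ with determinant $v$, and a family $\mathcal W$ of pairs $(T,F)$.

**Case 1: $\beta>H_{\rm w}$.** Let $v\in(0,1/2)$ solve $h(v)=\beta-1/4$, and put
$$a=1,\qquad b=\tfrac12,\qquad d=\tfrac14+v.$$
The set $T$ is fixed, and $F$ ranges over the $k$-subsets of $\overline T$.

**Case 2: $H_{\rm s}/2<\beta\le H_{\rm w}$.** Put
$$b=v_*,\qquad a=d=\sqrt{v+v_*^2}.$$
As $v\uparrow v_*$, we have $H(\Gamma_0)\to H_{\rm s}$ and $a\to0.7718\ldots$. Fix $v<v_*$ so that $H(\Gamma_0)<2\beta$ and $0.77<a<0.78$. Split $\{1,\dots,n\}$ into two halves. The sets $T$ and $F$ range over the $k$-subsets of the first and second half, respectively.

In both cases,
$$\chi:=\frac{b^2}{dv}-\max\Big\{\frac vd,\ \beta\Big\}>0.\tag{16}$$
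Indeed, $b>v$ in both cases, so only $\beta dv<b^2$ needs checking. In Case 1,
$$\frac{\beta dv}{b^2}=\beta v(1+4v)\le3\Big(-v\log v-\frac v4\Big)\le3e^{-5/4}<1.$$
In Case 2, $\beta<1/2$ gives $\beta dv<0.39\,b<b^2$.

For $W=(T,F)\in\mathcal W$, which we also identify with the set $T\cup F$, define
$$V=k^{-1/2}[\mathbf 1_T,\mathbf 1_F],\qquad \Sigma=I+V(\Gamma_0-I)V^T.$$
Let $\mathbb P_W$ be the distribution of the planted matrix $A\Sigma^{1/2}$. The function $f$ is always formed from the matrix under consideration and its own measurements of $x$.

**Lemma 5.3.** *For every sufficiently small fixed $c>0$ there is $\zeta>0$ such that, w.h.p. under $\mathbb P_W$, (15) holds with $2\zeta$ in place of $\zeta$.*

*Proof.* Apply Lemma 3.1 and (6) to the unplanted matrix $A$ with $T_0=W$. Given $Q$ as in (15), put $B=Q\setminus W$ and
$$q=\frac{|F\setminus Q|}k,\qquad q_1=\frac{|Q\cap T|}k,\qquad q_2=\frac{|B|}k .$$
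Then $q_1+q_2\le q$.

Let $z$ be supported in $Q$, and put $e=x-z$. We have $\Sigma^{1/2}e=\Sigma^{1/2}e_W+e_B$, and the first summand is supported in $W$. If $e_B\neq0$, then by (3) and (4) the squared sine of the angle between the images of the two summands under $A$ is at least $e^{-\beta q_2-o(1)}$. Together with (6), this gives in all cases
$$\|A\Sigma^{1/2}e\|_2^2\ge\exp(-\beta q_2-o(1))\;e_W^T\Sigma e_W .\tag{17}$$

Put $s=(s_1,s_2)^T=V^Te$. Then
$$e_W^T\Sigma e_W=s^T\Gamma_0s+\big(\|z_T\|_2^2-(1-s_1)^2\big)+\big(\|z_F\|_2^2-s_2^2\big).$$
The Cauchy–Schwarz inequality gives
$$(1-s_1)^2\le q_1\|z_T\|_2^2,\qquad s_2^2\le(1-q)\|z_F\|_2^2.$$
Substitute these bounds, and minimize first over $s_2$ and then over $s_1$. The result is
$$e_W^T\Sigma e_W\ge\Big(\frac1{\phi(q)}+\frac{q_1}{1-q_1}\Big)^{-1},\qquad \phi(q):=a-\frac{b^2}{d+q/(1-q)}.\tag{18}$$
This also holds when $q_1=0$, since then $s_1=1$.

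On the other hand, the choice $z=(b/d)\mathbf 1_F/\sqrt k$ shows that $f(F)\le(1+o(1))\phi(0)$, and (17)–(18) applied to $Q=F$ show that $f(F)>0$. Here $\phi(0)=v/d$ and $\phi'(0)=b^2/d^2$. Taking logarithms in (17) and (18), we obtain, uniformly in $Q$,
$$\log\frac{f(Q)}{f(F)}\ge\frac{b^2}{dv}\,q-\frac vd\,q_1-\beta q_2-O(q^2)-o(1)\ge\chi q-O(q^2)-o(1).$$
For small $c$ and $q\in[c,2c]$, the right side is eventually at least $\chi c/2$. We may take $\zeta=\chi c/4$. $\square$

The next lemma shows that the planted structure is not exponentially unlikely under the original distribution.

**Lemma 5.4.** *If a Borel set $\mathcal E$ of matrices satisfies $\min_{W\in\mathcal W}\mathbb P_W(\mathcal E)\to1$, then $\mathbb P(A\in\mathcal E)\ge e^{-o(m)}$.*

*Proof.* For $J\subseteq W$, let $\Sigma_J$ be the corresponding principal submatrix of $\Sigma$. With $t_1=|J\cap T|/k$ and $t_2=|J\cap F|/k$, we have $H(\Sigma_J)=K(t_1,t_2)$, where
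$$K(t_1,t_2)=t_1(a-1)+t_2(d-1)-\log\big[(1+t_1(a-1))(1+t_2(d-1))-t_1t_2b^2\big].$$
In Case 1, the convexity of $h$ gives
$$K(1,t)=t/4+h(1-t+tv)\le\beta t.\tag{19}$$
In Case 2, $a=d$ and $|a-1|<b$. For a fixed sum $t_1+t_2=2t$, the function $K$ is therefore largest at $t_1=t_2=t$. Convexity gives
$$K(t_1,t_2)\le h\big(1+t(a+b-1)\big)+h\big(1+t(a-b-1)\big)\le tH(\Gamma_0)\le\beta(t_1+t_2).\tag{20}$$

Let $\mathcal L_{W,J}$ be the likelihood ratio of the columns in $J$ under $\mathbb P_W$, relative to the original distribution. Then
$$\log\mathcal L_{W,J}=\frac m2\Big[\operatorname{tr}\big((I-\Sigma_J^{-1})A_J^TA_J\big)-\log\det\Sigma_J\Big].$$
Write $\mathcal L_W=\mathcal L_{W,W}$. By (6), there is a sequence $\epsilon_n\to0$ such that the event
$$\mathcal G_W=\{\|A_W^TA_W-\Sigma_W\|_2\le\epsilon_n\}$$
has $\mathbb P_W$-probability tending to one. By symmetry, this probability does not depend on $W$. The matrices $I-\Sigma_J^{-1}$ have rank at most two and bounded norm. Hence, on $\mathcal G_W$,
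$$\mathcal L_{W,J}\le\exp\Big(\frac m2H(\Sigma_J)+o(m)\Big)\qquad\text{for all }J\subseteq W.\tag{21}$$

Define
$$Z=\frac1{|\mathcal W|}\sum_{W\in\mathcal W}\mathcal L_W\mathbf 1_{\mathcal G_W}.$$
The hypothesis implies $\mathbb E[Z\mathbf 1_{\mathcal E}]\to1$.

To bound $\mathbb EZ^2$, take $W=(T,F)$ and $W'=(T',F')$, and put $J=W\cap W'$. Each index of $J$ plays the same role in both pairs, so $\mathcal L_{W',J}=\mathcal L_{W,J}$. Integrate out the columns in $W'\setminus W$ and use (19)–(21). This gives
$$\mathbb E[\mathcal L_W\mathbf 1_{\mathcal G_W}\mathcal L_{W'}]=\mathbb E[\mathcal L_W\mathbf 1_{\mathcal G_W}\mathcal L_{W,J}]\le(n/k)^ie^{o(m)},$$
where $i=|F\cap F'|$ in Case 1, and $i=|T\cap T'|+|F\cap F'|$ in Case 2.

Two independent uniform $k$-subsets of a set with at least $n/3$ elements have intersection of size $j$ with probability at most $\binom kj(3k/n)^j$. The average of $(n/k)^j$ is therefore at most $4^k$. Thus $\mathbb EZ^2\le16^ke^{o(m)}=e^{o(m)}$, and
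$$\mathbb P(A\in\mathcal E)\ge\frac{(\mathbb E[Z\mathbf 1_{\mathcal E}])^2}{\mathbb EZ^2}\ge e^{-o(m)}.\qquad\square$$

**Proof of Theorem 5.1.** Let $\mathcal E$ be the set of matrices for which some pair in $\mathcal W$ satisfies (15) with $2\zeta$. Lemmas 5.3 and 5.4 give $\mathbb P(A\in\mathcal E)\ge e^{-o(m)}$.

Let $Y$ be the Frobenius distance from $A$ to $\mathcal E$. It is a 1-Lipschitz function of $A$, so Gaussian concentration [2, Ch. 8] gives
$$\mathbb P(|Y-\mathbb EY|\ge s)\le2e^{-ms^2/2}.$$
Taking $s=\mathbb EY$ and using $\mathbb P(Y=0)\ge e^{-o(m)}$ shows that $\mathbb EY=o(1)$. Hence w.h.p. there is $A'\in\mathcal E$ with $\|A-A'\|_2=o(1)$.

Let $(T,F)$ be a pair that works for $A'$, and let $x=\mathbf 1_T/\sqrt k$. In Case 1 this is the prescribed vector. By (5), $\mu$ is bounded away from zero w.h.p. Therefore
$$\|A'e\|_2=(1+o(1))\|Ae\|_2$$
uniformly over all $2k$-sparse vectors $e$. Apply this to $e=x-z$ and minimize over $z$ supported in $Q$. The values of $f(Q)$ for $A$ and $A'$ then agree up to a factor $1+o(1)$, uniformly over $|Q|\le k$. Thus (15) holds for $A$ with the constant $\zeta$. $\square$

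### C. Distance to the nearest spurious minimizer

Below the weak threshold, the same constant determines how close a spurious minimizer can be to the target support.

**Theorem 5.5.** *Let Assumption 1.2 hold with $\alpha<\alpha_{\rm w}$, and let $\nu=0$. Fix a set $T$ of size $k$ and a number $\tau\in(0,1]$.*

*(i) If $\tau<\alpha/\alpha_{\rm w}$, then w.h.p. no $x$ supported in $T$ has a spurious local minimizer $Q$ with $|T\setminus Q|\le\tau k$.*

*(ii) If $\tau>\alpha/\alpha_{\rm w}$, then w.h.p. some $x$ supported in $T$ has one.*

*Proof.* (i) Suppose that $Q$ is such a minimizer. Its gradient is nonzero because $f(Q)>0$. Apply Lemma 4.3 with $\ell=1$, for which $\theta\le1+o(1)$. The proof of that lemma uses $\omega$ only for vectors $w$ supported in $U\setminus T$, a set of size at most $\tau k+1$.

Since $\beta\tau<H_{\rm w}$, the compactness argument in the proof of Theorem 4.1 bounds $|b|/\det\Gamma$ by a constant less than one for all these vectors. Thus (8) and (9) hold with $\rho<1$ and $\varepsilon=0$. They give a neighbor with smaller $f$, which is a contradiction.

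(ii) Fix $P\subseteq T$ with $|T\setminus P|=\lfloor\tau k\rfloor$. Project the columns outside $P$ onto the orthogonal complement of the range of $A_P$. After rescaling, the resulting matrix satisfies Assumption 1.2 with sparsity $\lfloor\tau k\rfloor$ and parameter $\alpha/\tau<\alpha_{\rm w}$. By Corollary 5.2, a fixed flat unit vector $x'$ on $T\setminus P$ has w.h.p. a spurious local minimizer $Q'$ in the projected problem.

Put $x=x'+2\sqrt\kappa\,\mathbf 1_P$ and $Q=P\cup Q'$. On sets containing $P$, the function $f$ coincides with that of the projected problem. Every set of size at most $k$ that omits an index of $P$ has $f\ge4\kappa\mu>\Lambda\ge f(Q)$. Hence $Q$ is a spurious local minimizer for $x$, and $|T\setminus Q|\le\tau k$. $\square$

## VI. Conclusions and future work

For Gaussian matrices and sublinear sparsity, swap search and small-batch EDOMP succeed from every initial set once $m/(k\log(n/k))$ exceeds $\alpha_{\rm w}\approx4.513$ for a fixed support, or $\alpha_{\rm s}\approx9.708$ for all supports. Neither constant can be lowered by a descent method that exchanges $o(k)$ indices per step. Both arise from the single inequality $|b|<\det\Gamma$ for a $2\times2$ Gram matrix.

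We have not determined the sharp Gaussian constants for EDOMP with $\ell=k$ and $\gamma<1$, where Remark 4.6 gives only a sufficient condition. The thresholds for the empty initial set may be smaller than those found here. The proportional regime, in which $k/n$ stays positive, also lies outside the present analysis.
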